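\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\def\dist{\mathsf{d}}
\def\cX{\mathcal{X}}
\def\cD{\mathcal{D}}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\begin{document}

\title{On the Price of Ordinal Information in $K$-Medoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ordinal $K$-medoids is known to be consistent for a criterion built from ranks. We ask what can be guaranteed for the metric criterion when only the ordering of the distances is observed. We focus on a single medoid, since with two medoids no constant factor is possible. For a convex loss and a compactly supported distribution, a known voting rule that uses triple comparisons does asymptotically as well as the best medoid would if all distances were doubled. We prove that this factor 2 is optimal, even when all quadruple comparisons are available. For each $c<2$, every procedure misses the factor $c$, with a probability that does not tend to zero, for some bounded and compactly supported density on a sup-norm space whose dimension depends on $c$ and on the loss. For the linear loss we prove two further results. The two existing rank-based procedures can be off by factors approaching $3$ and $2.9$. And if only the expected risk is of interest, the optimal factor with quadruple comparisons lies between $1/\ln 2$ and $17/9$.
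\end{abstract}

\section{Introduction}

A medoid is a data point chosen to represent a sample, or a cluster within it, by having a small average distance to the other points. In this paper, we study how well it can be chosen by someone who can compare distances but cannot measure them.

\subsection{Metric and Ordinal $K$-Medoids}

The method of $K$-medoids is due to \citet{KR}. Building on \citet{Parna}, \citet{AJ} proved that it is consistent, in the sense that its risk converges in probability to the smallest risk attainable with centers in the support of the distribution. They went on to replace distances with their ranks. The ranks come either from triple comparisons, in which the two distances being compared share an endpoint, or from quadruple comparisons, in which they need not. Both versions are consistent, but each for its own rank criterion. In their experiments the ordinal versions are about as accurate as the metric one, and other ordinal estimators of the medoid have likewise been assessed empirically \citep{HU,KL17}.

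It is then natural to try to strengthen these theorems so that they cover the metric risk, exactly or up to a small factor, changing the procedure if necessary. Quadruple comparisons look promising, as they reveal the metric up to a single increasing transformation.

\begin{quote}
{\em We show that, for one medoid and a convex loss, the best factor that can be guaranteed in probability is exactly 2, and that it is the same for quadruple as for triple comparisons. The lower bound holds for bounded, compactly supported densities on finite-dimensional normed spaces, where the theorems of \citet{AJ} apply.}
\end{quote}

\subsection{Choosing a Center from Rankings}

With triple comparisons, the problem is an election in which each point ranks all the points by proximity. The worst-case ratio between the cost of the winner and the optimal cost is called the distortion \citep{ABEPS}. When voters are located at candidates, as they are here, \citet{GHS} showed that the optimal distortion of a deterministic rule is 2, and \citet{KK} found a very simple rule that attains it. The obstruction is easy to describe. If the points form two groups of equal size, one tight and one diffuse, then the individual rankings may not tell which is which. A single quadruple comparison settles that question, so this example says nothing about quadruple comparisons.

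With several centers, the distortion is unbounded for triple comparisons \citep{BCFRSS} and for quadruple comparisons \citep{GRS}. These works and that of \citet{REGS} recover constant factors by allowing additional centers or some distance queries. We are not aware of earlier work that determines the constant for one center and quadruple comparisons.

For the linear loss, a sample point drawn at random attains the factor 2 in expectation, with no comparisons at all. In general elections the corresponding baseline is 3, and \citet{CRWW} showed that a better use of randomization improves on it. Their constant exceeds 2, and so gives nothing in our setting.

\begin{quote}
{\em For the linear loss, we show that with quadruple comparisons the optimal factor in expectation is at most $17/9$ and at least $1/\ln 2$. The barrier at 2 is thus specific to guarantees in probability, which are the kind that consistency theorems provide.}
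\end{quote}

\subsection{Setting and Content}

Let $(\cX,\dist)$ be a Polish metric space and $Q$ a Borel probability measure on $\cX$ with compact support. We observe an iid sample $x_1,\dots,x_n$ from $Q$, with empirical distribution $Q_n$. The loss $\phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, with $\phi(0)=0$. For $c\ge1$, define
\[
L_c(a,Q):=\int\phi\big(c\,\dist(x,a)\big)\,dQ(x),
\qquad
L_c^*(Q):=\min_{a\in\supp(Q)}L_c(a,Q).
\]
The usual risk is $L:=L_1$, and its minimum is $L^*:=L_1^*$. If $\phi(t)=t^p$, then $L^*_c=c^pL^*$.

An {\em ordinal procedure} is told, for all indices $i,i',l,l'$, whether $\dist(x_i,x_{i'})\le\dist(x_l,x_{l'})$. From these answers, and possibly some independent randomness, it selects an index. We denote the corresponding sample point by $\hat a_n$. The procedure {\em attains the factor $c$ in probability} at $Q$ if
\[
\P\big(L(\hat a_n,Q)\le L_c^*(Q)+\eta\big)\to1\quad\text{for every }\eta>0.
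\]
Consistency is the case $c=1$. When $\phi(t)=t$, the procedure {\em attains the factor $c$ in expectation} at $Q$ if $\limsup_n\E L(\hat a_n,Q)\le cL^*(Q)$.

We call $Q$ {\em regular} if $\cX$ is some $\R^N$ with the sup-norm, and $Q$ has a bounded density and compact support. Regular distributions belong to the canonical setting of \citet[Remark 1]{AJ}.

In Section~\ref{sec:lower}, we prove the lower bound. In Section~\ref{sec:upper}, we show that it is attained, although not by the rank-based procedures. Section~\ref{sec:mean} deals with the expected risk, and Section~\ref{sec:disc} with the scope of the results.

\section{A Lower Bound for All Ordinal Procedures}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Fix a loss $\phi$ and $1\le c<2$. There are integers $m,N$, a number $\eta>0$, and regular distributions $Q^{(0)},\dots,Q^{(m)}$ on $\R^N$ such that, for every ordinal procedure and every $n$,
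\[
\max_{0\le j\le m}\ \P_{Q^{(j)}}\Big(L(\hat a_n,Q^{(j)})\ge L_c^*(Q^{(j)})+\eta\Big)\ge\frac1{m+1}.
\]
In particular, no ordinal procedure attains the factor $c$ in probability at every regular distribution. When $\phi(t)=t$, one can take $m=\lceil 96/(2-c)\rceil$.
\end{theorem}

The idea is to build metrics that order the distances in the same way, and whose medoids beat one another around a cycle, as in Condorcet's paradox. Lemma~\ref{lem:cycle} below does this on a finite set. Lemma~\ref{lem:embed} then turns the finite spaces into densities that generate identical ordinal data.

\begin{proof}
Let $\gamma:=\min\{\phi(2)-\phi(c),\ \phi(4)-\phi(2c)\}>0$, and let $\omega$ be the modulus of continuity of $\phi$ on $[0,10]$. Choose an integer $m\ge12\phi(8)/\gamma$, and $\theta\in(0,1]$ such that $\omega(2\theta)\le\gamma/8$.

Take the set $V$, the classes $V_0,\dots,V_m$ and the metrics $D_0,\dots,D_m$ of Lemma~\ref{lem:cycle}. Let $Q^{(j)}:=Q_{D_j}$ be the distribution associated with $D_j$ and $\theta$ by Lemma~\ref{lem:embed}. Its support is a union of disjoint cubes labeled by $V$, and we say that a point is of class $i$ if its label is in $V_i$. Write $q_i:=i/m$.

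Fix $j$, and let $b$ be of class $j$. By \eqref{eq:mu} and Lemma~\ref{lem:embed}(a),
\[
L^*_c(Q^{(j)})\le L_c(b,Q^{(j)})\le q_j\phi(c)+(1-q_j)\phi(2c)+\phi(8)/m+\omega(2\theta).
\]
Now let $a$ be of class $i=j+1$ modulo $m+1$. The law $\mu_{ij}$ in \eqref{eq:mu} is within $1/m$, in total variation, of $q_j\delta_2+(1-q_j)\delta_4$. Indeed, for $j<m$ we have $q_i-q_j=1/m$, while for $j=m$ both laws are $\delta_2$. Therefore
\[
L(a,Q^{(j)})\ge q_j\phi(2)+(1-q_j)\phi(4)-2\phi(8)/m-\omega(2\theta).
\]
Subtracting, we find that every point $a$ of class $j+1$ (modulo $m+1$) satisfies
\begin{equation}
\label{eq:gap}
L(a,Q^{(j)})-L_c^*(Q^{(j)})\ge\gamma-3\phi(8)/m-2\omega(2\theta)\ge\gamma/2=:\eta .
\end{equation}

We couple the $m+1$ experiments. Let $(v_l,\xi_l)$, $l=1,\dots,n$, be iid uniform on $V\times K$, with $K$ as in Lemma~\ref{lem:embed}. The points $z_{D_j}(v_l)+\xi_l$ form a sample from $Q^{(j)}$, and by Lemma~\ref{lem:embed}(b) the outcomes of all comparisons are the same for every $j$. If we also use the same auxiliary randomness, the procedure selects the same index $I$ in all the experiments. Some class contains $v_I$ with probability at least $1/(m+1)$. Writing this class as $j+1$ modulo $m+1$ and applying \eqref{eq:gap} completes the proof.
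\end{proof}

\subsection{Cycle Lemma}

\begin{lemma}
\label{lem:cycle}
Let $m\ge2$ and $q_i=i/m$. There are a set $V$ with $m^2+m$ elements, a partition of $V$ into nonempty classes $V_0,\dots,V_m$, and metrics $D_0,\dots,D_m$ on $V$ with values in $\{0,1,2,4\}$, having the following properties.
\begin{enumerate}
\item[(a)] The pairs of distinct elements of $V$ can be listed in such a way that every $D_j$ is non-decreasing along the list.
\item[(b)] If $v\in V_i$ and $W$ is uniform on $V$, then the law of $D_j(v,W)$ is within $1/m$, in total variation, of
\begin{equation}
\label{eq:mu}
\mu_{ij}:=\begin{cases}
q_i\delta_1+(1-q_i)\delta_2,& i\le j,\\
q_i\delta_2+(1-q_i)\delta_4,& i>j.
\end{cases}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The class $V_0:=\{1,\dots,m^2\}$ consists of {\em ordinary points}. For $1\le i\le m$, the class $V_i$ consists of a single {\em hub} $h_i$. Let $O_i:=\{1,\dots,im\}$, so that $O_1\subset\dots\subset O_m=V_0$. To each pair of distinct elements we assign a level:
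\[
\ell(v,w):=\begin{cases}
i,&\text{for $h_i$ and a point of $O_i$},\\
m+1,&\text{for two ordinary points, or two hubs},\\
m+1+i,&\text{for $h_i$ and a point of $V_0\setminus O_i$}.
\end{cases}
\]
For $v\ne w$, define
\[
D_j(v,w):=\begin{cases}
1,&\ell(v,w)\le j,\\
2,&j<\ell(v,w)\le m+1+j,\\
4,&\ell(v,w)>m+1+j.
\end{cases}
\]
Listing the pairs by increasing level gives (a).

A triangle with sides in $\{1,2,4\}$ can violate the triangle inequality only if it has both a side of length 4 and a side of length 1. A side of length 4 joins a hub $h_i$ with $i>j$ to an ordinary point outside $O_i$. A side of length 1 joins a hub $h_l$ with $l\le j$ to a point of $O_l$, and $O_l\subset O_i$. Two such sides have no endpoint in common, so $D_j$ is a metric.

It remains to prove (b). If $v=h_i$, then conditionally on $W\in V_0$ the law of $D_j(v,W)$ is exactly $\mu_{ij}$, and $\P(W\notin V_0)=1/(m+1)$. If $v\in V_0$, then $D_j(v,W)=2$ unless $W$ is a hub or $W=v$, which happens with probability $1/m$. This suffices, since $\mu_{0j}=\delta_2$.
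\end{proof}

Table~\ref{tab:cycle} illustrates the mechanism. Passing from one hub to the next improves a fraction $1/m$ of the distances and slightly raises the level of all the others. The metric $D_j$ is designed to double each of the latter at the step from $h_j$ to $h_{j+1}$. After $m$ steps, the small improvements add up to a factor 2 in the opposite direction, and the cycle closes.

\begin{table}[h]
\centering
\caption{The mean of $\mu_{ij}$ for $m=4$. In each row the minimum is underlined and the next class in the cycle is in bold. Every column has a bold entry, and the ratio of the two marked entries tends to 2 as $m$ grows.}
\label{tab:cycle}
\medskip
\begin{tabular}{cccccc}
\toprule
 & $V_0$ & $h_1$ & $h_2$ & $h_3$ & $h_4$\\
\midrule
$D_0$ & \underline{2} & {\bf 3.5} & 3 & 2.5 & 2\\
$D_1$ & 2 & \underline{1.75} & {\bf 3} & 2.5 & 2\\
$D_2$ & 2 & 1.75 & \underline{1.5} & {\bf 2.5} & 2\\
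$D_3$ & 2 & 1.75 & 1.5 & \underline{1.25} & {\bf 2}\\
$D_4$ & {\bf 2} & 1.75 & 1.5 & 1.25 & \underline{1}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Embedding Lemma}

The next lemma is a variant of Fr\'echet's embedding into a sup-norm space. We give each pair its own coordinate, so that the points can be thickened into cubes without revealing anything more about the metric.

\begin{lemma}
\label{lem:embed}
Let $V$ be a finite set with at least three elements. List its $N$ pairs of distinct elements in some order, and let $\theta>0$. There is a cube $K\subset\R^N$ centered at the origin, and for each pseudometric $D$ on $V$ that is non-decreasing along the list there are disjoint cubes $z_D(v)+K$, $v\in V$, such that the following hold for the sup-norm.
\begin{enumerate}
\item[(a)] Every distance between a point of cube $v$ and a point of cube $w$ is within $\theta$ of $D(v,w)$.
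\item[(b)] For any four elements $(v,\xi)$ of $V\times K$, the outcome of a quadruple comparison among the corresponding points $z_D(v)+\xi$ does not depend on $D$.
\item[(c)] If $\{v,w\}$ precedes $\{v',w'\}$ in the list, or if $v=w$ and $v'\ne w'$, then every distance between cubes $v$ and $w$ is smaller than every distance between cubes $v'$ and $w'$.
\end{enumerate}
We denote by $Q_D$ the uniform distribution on the union of the cubes. It is regular.
\end{lemma}

\begin{proof}
Let $\tau:=\theta/(3N)$ and $K:=[-\tau/8,\tau/8]^N$. Number the pairs $N+1,\dots,2N$ in the order of the list, write $\iota(v,w)$ for the number of $\{v,w\}$, and set $\iota(v,v):=0$. Define
\begin{equation}
\label{eq:tilde}
\tilde D:=D+\tau\iota .
\end{equation}
Then $\tilde D$ increases by at least $\tau$ whenever $\iota$ increases. Moreover, for distinct $u,u',v$,
\begin{equation}
\label{eq:strict}
|\tilde D(u,v)-\tilde D(u',v)|\le D(u,u')+(N-1)\tau\le\tilde D(u,u')-2\tau .
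\end{equation}

Fix a total order on $V$, and index the coordinates of $\R^N$ by the pairs $e=\{v,w\}$ with $v<w$. Put
\[
z_D(u)_e:=\tfrac12\big(\tilde D(u,v)-\tilde D(u,w)\big).
\]
Take $u<u'$. In the coordinate $e=\{u,u'\}$ we have $z_D(u')_e-z_D(u)_e=\tilde D(u,u')$. Any other pair $e$ has an element outside $\{u,u'\}$, so \eqref{eq:strict} gives $|z_D(u')_e-z_D(u)_e|\le\tilde D(u,u')-\tau$. Adding $\xi,\xi'\in K$ changes each coordinate of the difference by at most $\tau/4$. The sup-norm is therefore still attained in the coordinate $\{u,u'\}$, and
\[
\big\|(z_D(u')+\xi')-(z_D(u)+\xi)\big\|_\infty=\tilde D(u,u')+\Delta,
\qquad\Delta:=\xi'_{\{u,u'\}}-\xi_{\{u,u'\}} .
\]
For $u=u'$ the same formula holds with $\Delta:=\|\xi'-\xi\|_\infty$. In both cases $|\Delta|\le\tau/4$, and $\Delta$ does not depend on $D$.

The formula shows that the cubes are disjoint. It also gives (a), because $2N\tau+\tau/4\le\theta$. Two distances with different values of $\iota$ are ordered according to $\iota$, which is (c). Two distances with the same value of $\iota$ are ordered according to $\Delta$. Together, these two facts give (b).
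\end{proof}

\begin{remark}
The result has a purely combinatorial form. By \eqref{eq:tilde} and \eqref{eq:strict}, the $\tilde D_j$ are metrics on $n=m^2+m$ points that rank the pairs in the same strict order. Letting $\tau\to0$ and using \eqref{eq:mu}, we see that any deterministic rule that selects a 1-median from the ranking of all pairwise distances has distortion at least $2-O(n^{-1/2})$.
\end{remark}

\section{Attaining the Lower Bound}
\label{sec:upper}

We will use the following standard facts. For each $c\ge1$, almost surely,
\begin{equation}
\label{eq:unif}
\sup_{a\in\supp(Q)}|L_c(a,Q_n)-L_c(a,Q)|\to0,
\qquad
\min_{1\le i\le n}L(x_i,Q_n)\to L^*(Q).
\end{equation}
The first follows from the law of large numbers applied on a finite net, since the functions $a\mapsto\phi(c\,\dist(x,a))$ are equicontinuous on the compact support. The second follows from the first, because the sample becomes dense in the support.

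\subsection{Successive Vetoes}

The following procedure is the Plurality Veto rule of \citet{KK}, specialized to the case where the voters are the candidates. All indices are initially available. For $i=1,\dots,n$ in turn, remove an available index $\pi(i)$ whose point is farthest from $x_i$. Return $\hat a_n:=x_{\pi(n)}$. This requires only triple comparisons, and fewer than $n^2$ of them. The argument below is theirs and that of \citet{GHS}. We add only the convex loss and the passage to the limit.

\begin{theorem}
\label{thm:upper}
If $\phi$ is convex, then for every $Q$ with compact support the veto procedure satisfies $\limsup_nL(\hat a_n,Q)\le L_2^*(Q)$ almost surely.
\end{theorem}

\begin{proof}
The index $\pi(n)$ is available at every step. Hence, for every $i$ and every $b\in\supp(Q)$,
\[
\dist(x_i,\hat a_n)\le\dist(x_i,x_{\pi(i)})\le\dist(x_i,b)+\dist(x_{\pi(i)},b).
\]
By monotonicity and convexity,
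\[
\phi\big(\dist(x_i,\hat a_n)\big)\le\tfrac12\phi\big(2\dist(x_i,b)\big)+\tfrac12\phi\big(2\dist(x_{\pi(i)},b)\big).
\]
As $\pi$ is a permutation, averaging over $i$ gives $L(\hat a_n,Q_n)\le L_2(b,Q_n)$. We conclude with \eqref{eq:unif}.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} identify the optimal factor for every convex loss. For $\phi(t)=t^p$ with $p\ge1$, they say that the price of ordinal information is a factor of exactly $2^p$ on the risk, for either type of comparison.

\subsection{Minimizing the Sum of Ranks}

With one medoid, the procedures of \citet{AJ} select a sample point $a$ that minimizes the sum over $i$ of the rank of $\dist(x_i,a)$. The rank is taken among the distances from $x_i$ in the triple version, and among all pairwise distances in the quadruple version. The population criteria are
\[
S_3(a):=\P\big(\dist(X,X')\le\dist(X,a)\big),
\qquad
S_4(a):=\P\big(\dist(X',X'')\le\dist(X,a)\big),
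\]
where $X,X',X''$ are iid from $Q$. Theorems 2 and 3 of that paper state that, for regular $Q$, the relevant criterion evaluated at $\hat a_n$ converges in probability to its minimum over $\supp(Q)$. Neither procedure attains the factor 2.

\begin{theorem}
\label{thm:ranks}
Let $\phi(t)=t$. For every $c<3$, there is a regular $Q$ for which the triple version satisfies $\P(L(\hat a_n,Q)>cL^*(Q))\to1$. For every $c<2.9$, the same is true of the quadruple version.
\end{theorem}

\begin{proof}
Let $V=\{h\}\cup A\cup B$, with $|V|\to\infty$ and $|B|/|V|\to s\in(0,1)$. We will divide the pairs into groups and list the groups in a prescribed order. Within each group, we order the pairs by independent marks, uniform on $[0,1]$.

Define the score of $v\in V$ as the average, over $w\ne v$, of the normalized rank of $\{v,w\}$. The rank is taken among the pairs containing $w$ in the triple version, and among all pairs in the quadruple version. By Lemma~\ref{lem:embed}(c), the criterion $S_3$ or $S_4$ of $Q_D$, at any point of cube $v$, is within $O(1/|V|)$ of the score of $v$.

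The scores are easy to compute in the limit. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, the normalized rank of a pair is the share of the earlier groups, plus its mark times the share of its own group, up to an error that is uniformly $o(1)$. By Hoeffding's inequality and a union bound, the average mark of the pairs joining $v$ to $A$, or to $B$, is $1/2+o(1)$ uniformly in $v$. Both statements hold with probability tending to one, and we fix marks for which they hold. We may then compute as if every pair sat in the middle of its group.

{\em Triple version.} Let $D=0$ within $A$, and $D=1$ for all other pairs of distinct elements. List the groups in the order $AA$, pairs containing $h$, $BB$, $AB$. The limiting scores of $h$, of a point of $A$, and of a point of $B$ are
\[
(1-s)^2,\qquad\tfrac12(1-s)^2+\tfrac12s(1+s),\qquad(1-s)(1-\tfrac12s)+\tfrac12s^2 .
\]
The first is strictly the smallest when $s>1/3$. The average $D$-distance tends to $1$ for $h$ and to $s$ for a point of $A$. The ratio $1/s$ approaches $3$ as $s\downarrow1/3$.

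{\em Quadruple version.} Let $D=0$ within $A$ and within $B\cup\{h\}$, and $D=1$ otherwise. List the groups in the order $hB$, $BB$, $AA$, $hA$, $AB$. The three limiting scores are now
\begin{gather*}
(1-s)\big(s^2+(1-s)^2\big),\qquad
(1-s)\big(s^2+\tfrac12(1-s)^2\big)+s(1-s+s^2),\\
\tfrac12s^3+(1-s)(1-s+s^2).
\end{gather*}
The first is always smaller than the third. It is smaller than the second when $(1-s)^3<2s(1-s+s^2)$, which holds for $s=10/39$ because $24389<24620$. The average $D$-distance tends to $1-s$ for $h$ and to $s$ for a point of $A$, and the ratio is $2.9$.

In each case, take $Q=Q_D$ with $|V|$ large and $\theta$ small. The criterion is then smaller, by a fixed margin, on cube $h$ than on any other cube. By the consistency results just recalled, $\hat a_n$ falls in cube $h$ with probability tending to one. Lemma~\ref{lem:embed}(a) then gives the claim.
\end{proof}

\section{Guarantees in Expectation}
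\label{sec:mean}

In Theorem~\ref{thm:lower}, the probability of failure is bounded below by a quantity that is small when $c$ is close to 2. This leaves room for a procedure that spreads its choice around the cycle, and such a procedure exists in general.

\begin{theorem}
\label{thm:mean}
Let $\phi(t)=t$. There is a randomized ordinal procedure that attains the factor $17/9$ in expectation at every $Q$ with compact support. No ordinal procedure attains a factor $c<1/\ln2$ in expectation at every regular $Q$.
\end{theorem}

\begin{proof}
For the first claim, select an index according to the probability vector provided by Lemma~\ref{lem:lottery} below, which depends only on the comparisons. Conditionally on the sample, the expectation of $L(\hat a_n,Q_n)$ is at most $\frac{17}9\min_iL(x_i,Q_n)$. The claim follows from \eqref{eq:unif} and bounded convergence.

For the second claim, we use the distributions $Q^{(j)}$ and the coupling from the proof of Theorem~\ref{thm:lower}, now with arbitrary $m\ge2$ and $\theta>0$. Let $u_i:=2-q_i$. The mean of $\mu_{ij}$ is $u_i(1+1_{\{i>j\}})$, and the risk under $Q^{(j)}$ of a point of class $i$ is within $\eps:=4/m+\theta$ of this mean.

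Put $\lambda_j:=1/u_{j+1}-1/u_j>0$ for $0\le j<m$. These weights sum to $1/2$. By telescoping, for every class $i$,
\[
\sum_j\lambda_j\,u_i\big(1+1_{\{i>j\}}\big)=u_i\Big(\frac12+\frac1{u_i}-\frac12\Big)=1 .
\]
In the coupling, the selected point has the same class in all the experiments, so
\[
\sum_j\lambda_j\,\E_{Q^{(j)}}L(\hat a_n,Q^{(j)})\ge1-\eps/2 .
\]
On the other hand,
\[
\sum_j\lambda_jL^*(Q^{(j)})\le\sum_j\lambda_ju_j+\eps/2=\sum_{l=m}^{2m-1}\frac1l+\eps/2 .
\]
If the factor $c$ is attained at each $Q^{(j)}$, we let $n\to\infty$, and then $m\to\infty$ and $\theta\to0$, to obtain $1\le c\ln2$.
\end{proof}

\subsection{Lottery Lemma}

Write $[n]=\{1,\dots,n\}$ and $\dist(i,l)=\dist(x_i,x_l)$. Let $\cD$ be the set of pseudometrics $D$ on $[n]$ such that $D(i,i')\le D(l,l')$ whenever $\dist(i,i')\le\dist(l,l')$. This is a polyhedral cone. It is determined by the comparisons, and it contains $\dist$. Define $C(a,D):=\frac1n\sum_iD(a,i)$.

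\begin{lemma}
\label{lem:lottery}
There is a probability vector $p$ on $[n]$ such that
\[
\sum_ap_a\,C(a,D)\le\tfrac{17}9\,C(o,D)\qquad\text{for all $D\in\cD$ and $o\in[n]$}.
\]
\end{lemma}

\begin{proof}
If $C(o,D)=0$, then $D=0$ and there is nothing to prove. For each $o$, the set $\{D\in\cD:C(o,D)=1\}$ is a polytope, being bounded by the triangle inequality. We are thus facing a finite zero-sum game, in which the opponent picks $o$ and a vertex of this polytope. By the minimax theorem, it suffices to prove the following. Given finitely many pairs $(D_r,o_r)$ with $D_r\in\cD$ and $C(o_r,D_r)=1$, and given probability weights $\lambda_r$, the pseudometric $\bar D:=\sum_r\lambda_rD_r$ satisfies
\[
c:=\min_aC(a,\bar D)\le17/9 .
\]

To have sets of every mass at our disposal, we replace each index by an interval of length $1/n$ and work on $[0,1]$ with the Lebesgue measure. Let $f_r:=D_r(o_r,\cdot)$, and let $F_r$ be its quantile function. Put
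\[
g:=\sum_r\lambda_rf_r,\qquad F:=\sum_r\lambda_rF_r,\qquad\text{so that}\quad\int_0^1g=\int_0^1F=1 .
\]
The triangle inequality for each $D_r$ gives
\begin{equation}
\label{eq:g}
\bar D(x,y)\le g(x)+g(y).
\end{equation}
Integrating in $x$ yields $c\le1+g(y)$, so that $g\ge c-1$ everywhere. We now bound the integral of $F$ from below on each half of $[0,1]$.

{\em The upper half.} Fix $u\in(1/2,1)$. Among all indices $a$ and all sets $B$ of measure $u$, choose a pair that minimizes $\max_{x\in B}\dist(a,x)$. For each $r$, there is a set $B_r$ of measure $u$ on which $f_r\le F_r(u)$. By minimality, for every $x\in B$ there is $x'\in B_r$ with $\dist(a,x)\le\dist(o_r,x')$. Since $D_r\in\cD$, this implies $D_r(a,x)\le F_r(u)$. Hence $\bar D(a,x)\le F(u)$ on $B$.

For $x\notin B$ and $y\in B$, the triangle inequality and \eqref{eq:g} give $\bar D(a,x)\le F(u)+g(y)+g(x)$. We average this over $y\in B$, and write $\bar g$ for the average of $g$ on $B$. Integrating in $x$, we get
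\[
c\le C(a,\bar D)\le F(u)+(1-u)\bar g+(1-u\bar g)=F(u)+1-(2u-1)\bar g .
\]
As $\bar g\ge c-1$, it follows that $F(u)\ge2u(c-1)$, and so
\begin{equation}
\label{eq:upperhalf}
\int_{1/2}^1F\ge\tfrac34(c-1).
\end{equation}

{\em The lower half.} Let $\Gamma\subset[0,1]^2$ be a set of measure $1/4$ such that the values of $\dist$ on $\Gamma$ do not exceed its values off $\Gamma$. Each $D_r$ has the same property, so $\Gamma$ minimizes the integral of $D_r$ among the sets of measure $1/4$. Let $A_r$ be a set of measure $1/2$ on which $f_r$ takes its smallest values. Then
\[
\int_\Gamma D_r\le\int_{A_r\times A_r}D_r\le\int_{A_r\times A_r}\big(f_r(x)+f_r(y)\big)\,dx\,dy=\int_0^{1/2}F_r .
\]
By \eqref{eq:g}, the function $g(x)+g(y)-\bar D(x,y)$ is non-negative, and its integral over $[0,1]^2$ is at most $2-c$. Therefore
\begin{equation}
\label{eq:lowerhalf}
\int_0^{1/2}F\ge\int_\Gamma\bar D\ge\int_\Gamma\big(g(x)+g(y)\big)\,dx\,dy-(2-c)\ge\tfrac12(c-1)-(2-c).
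\end{equation}

Adding \eqref{eq:upperhalf} and \eqref{eq:lowerhalf} gives $1\ge\frac94c-\frac{13}4$, that is, $c\le17/9$.
\end{proof}

\section{Discussion}
\label{sec:disc}

We have seen that, for one medoid and a convex loss, the consistency of ordinal $K$-medoids can be turned into a guarantee on the metric risk with a factor 2, provided the procedure is changed, and that no smaller factor can be guaranteed in probability.

\subsection{More Than One Medoid}

With two medoids no constant is possible, as is known for finite spaces \citep{BCFRSS,GRS}. The same happens for densities on the real line, with the linear loss. For a small $\eps>0$, spread the masses $(1-\eps)/2$, $(1-\eps)/2$ and $\eps$ uniformly on intervals of length $\eps$ starting at $0$, $1$ and $T$. The law of the ordinal data is the same for all $T\ge4$, and two medoids must miss one of the three intervals.

Missing one of the first two costs at least $(1-\eps)^2/2$ when $T=4$, whereas the optimum is at most $4\eps$. Missing the third costs at least $1/\eps-2\eps$ when $T=\eps^{-2}$, whereas the optimum is at most $1$. For one of these two values of $T$, a factor of order $1/\eps$ is therefore lost with probability at least $1/2$.

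\subsection{Would Embedding Help?}

For samples from a sufficiently regular connected domain in Euclidean space, the comparisons determine the configuration, in the limit, up to a similarity \citep{KL14,AC}. One can then hope to embed the points first and cluster them afterwards. Theorem~\ref{thm:lower} shows that this approach does not extend to all densities on finite-dimensional normed spaces, since choosing a medoid from an ordinal embedding is itself an ordinal procedure. Our examples do rely on a disconnected support, on the sup-norm, and on a dimension that grows as $c\to2$. We make no claim about the optimal factor in a fixed dimension or for the Euclidean norm.

\subsection{Remaining Gaps}

The two constants in Theorem~\ref{thm:mean} do not match, and we do not claim that either is sharp. The proof of Lemma~\ref{lem:lottery} compares distances with no common endpoint, so it does not say whether triple comparisons suffice to go below 2 in expectation. Finally, Theorem~\ref{thm:lower} shows that, for the linear loss, a procedure aiming at the factor $2-\eps$ must sometimes fail with probability at least a constant multiple of $\eps$. We do not know whether a failure probability of that order can be achieved.

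\end{document}
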